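# Near-Optimal Joint Replication of Parallel Tasks with a Constant Number of Feedback Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallel job ends when its slowest task does, and a scheduler can shorten the wait by launching extra copies of unfinished tasks, at the expense of machine time. Wang, Joshi and Wornell showed that the tasks should be scheduled jointly, and left open how to find a good joint policy. We study this question in their model: execution times are independent and discrete, machines are unlimited, and a copy stops exactly when its task is complete. We allow the tasks to have different distributions and prices.

We prove that every dynamic policy can be matched within a factor $1+\varepsilon$, in both expected completion time and expected cost, by one that consults the state of the job only $O(\varepsilon^{-4})$ times. This bound does not depend on the number of tasks or on their distributions, and $\Omega(1/\varepsilon)$ consultations can be necessary. Scheduling each task separately loses at most a factor 4 in the weighted sum of the two metrics. Finally, we give an approximation scheme for minimizing that sum over all dynamic policies. For fixed $\varepsilon$, its running time is polynomial in the input length and the reciprocal of the smallest probability, and hence polynomial for empirical distributions. Its dependence on $\varepsilon$ is of tower type.

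## 1 Introduction

Large computations in data centers are routinely split into parallel tasks, and the job is done only when the last task is. Since running times vary from machine to machine, systems launch backup copies and keep the first result [2, 3]. Every copy consumes machine time, so the scheduler must decide how many to launch, and when.

Wang, Joshi and Wornell [1] posed this as the minimization of a weighted sum of expected completion time and expected machine time. For one task, they showed that the launch times can be fixed in advance. For several tasks this fails, because hurrying one task is worthwhile only if no other task will hold up the job anyway. They proposed a heuristic and listed better multi-task policies as an open problem.

An optimal joint policy may react to every completion, and its state includes the launch history of every unfinished task. In this paper we show that a constant number of reactions is almost as good, and we use this fact to compute near-optimal policies.

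### 1.1 Related prior work

Later analyses of multi-task jobs consider parametric families of policies, such as single-fork policies [4] and delayed replication or relaunch [5]. Optimality results for replication in queues are known under shape conditions on the execution time distribution [6, 7]. We know of no published approximation guarantee against all dynamic policies for the problem of [1] with general distributions.

The closest work on limited feedback is by Sagnol and Schmidt genannt Waldschmidt [8]. They study stochastic makespan minimization on $m$ machines without replication. There, delaying reassignments by a constant fraction of the optimum can lose a factor of order $\log\log m$. In our problem the loss does not grow with the size of the instance.

Approximation schemes based on a bounded number of adaptive steps are known for stochastic knapsack and related probing problems [9, 10]. In those problems items are chosen one at a time and the system has a scalar state. Here all tasks run concurrently, each with its own history.

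We borrow several tools:

- the bound on a maximum by a threshold plus a sum of excesses [11];
- repetition of independent attempts, as in restart strategies [12];
- stretching a policy in time, which is common in scheduling (see [13] for a recent stochastic example);
- approximation of a utility function by a sum of exponentials [14];
- the Shapley–Folkman lemma [15].

### 1.2 Our contribution

In the model of Section 2 we show the following.

1. Separate scheduling loses at most a factor 4. The tasks need only share one soft deadline.
2. Feedback may be delayed by an $\varepsilon^3$ fraction of the expected completion time and read only $O(\varepsilon^{-4})$ times. Each of the two metrics then grows by a factor of at most $1+O(\varepsilon)$.
3. Reading feedback at $k$ fixed times can lose a factor $1+\Omega(1/k)$, even with two tasks.
4. For each fixed $\varepsilon$, a policy within $1+\varepsilon$ of the best dynamic policy can be computed in time polynomial in the input length and the reciprocal of the smallest probability.

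### 1.3 Organization of the paper

Section 2 gives the model and Section 3 an example. Section 4 states the results on limited feedback, and Section 5 the approximation scheme. Their proofs are in Sections 6 and 7 respectively. Section 8 concludes.

## 2 Model and notation

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $|x|^+=\max\{0,x\}$. For a vector $z$, $1\wedge z$ is the coordinatewise minimum with 1. Constants in $O(\cdot)$ are absolute.

### 2.2 System model

A job has $n$ tasks. Task $i$ has a price $w_i>0$ per unit of machine time and an execution time distribution $P_i$. Each $P_i$ is supported on finitely many positive integers; rational times reduce to this case by scaling. The $k$-th copy of task $i$ needs time $X_{i,k}\sim P_i$, and all these times are independent.

A *policy* launches copies at real times $t_{i,1}\le t_{i,2}\le\cdots$, finitely many in any bounded interval. It may be randomized, and it sees at once which copies finish. Machines are unlimited. When a task completes, its copies stop and its pending launches are dropped. Copies cannot be stopped earlier.

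A *plan* is a fixed sequence of launch times for one task. A *static* policy assigns one plan to each task.

**Definition 1 (Limited feedback).** A policy has *delay* $\delta$ if the launches it schedules up to time $t$ depend only on completions up to time $t-\delta$. It uses $k$ *polls* if there are fixed times $0=s_0<s_1<\dots<s_k<s_{k+1}=\infty$ such that the launches it schedules in $[s_j,s_{j+1})$ depend only on completions up to time $s_j$.

In both cases a completed task still stops its own copies and drops its pending launches immediately. Only the information used for scheduling is limited.

### 2.3 Performance metrics

Task $i$ has completion time and machine time
$$T_i=\min_k\,(t_{i,k}+X_{i,k}),\qquad C_i=\sum_k|T_i-t_{i,k}|^+ .$$
For the job, let
$$T=\max_iT_i,\qquad C=\sum_iw_iC_i,\qquad J(\pi)=\mathbb E[T]+\mathbb E[C].$$
Let $J^*$ be the infimum of $J$ over all policies. For $0<\lambda<1$, the cost function $J_\lambda$ of [1] equals $\lambda J$ when the $P_i$ are identical and $w_i=(1-\lambda)/(\lambda n)$.

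## 3 Motivating example

Consider two tasks. Task A has price 1 and takes a time that is nearly uniform on $[2,3]$, so replicating it never pays. Task B is very cheap. A copy of B usually takes time 3, but with a tiny probability it finishes almost instantly. A large burst of copies therefore completes B almost at once. Suppose such a burst costs $1/2$.

A static policy can skip the burst and finish at time 3. Alternatively it can pay for the burst and finish with A, at time $5/2$ on average. Including the cost of A, both choices give $J\approx 44/8$.

A joint policy waits for A, and pays for the burst only if A finishes before time $5/2$. This gives $J\approx43/8$. The gain comes from reacting promptly, so part of it is lost if A is observed only occasionally. Section 6.5 makes this example precise.

## 4 Scheduling with limited feedback

We first bound the loss from using no feedback. All proofs for this section are in Section 6.

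**Theorem 1 (Separation).** Let $\theta\ge2J(\pi)$ for some policy $\pi$. Then there is a static policy with
$$\sum_i\mathbb E\big[\,|T_i-\theta|^++w_iC_i\,\big]\le\theta .$$
Its cost $J$ is at most $2\theta$. Hence the infimum of $J$ over static policies is at most $4J^*$.

Each term of the sum involves only one task. Once $\theta$ is announced, each task can minimize its own term.

Our main structural result is that a bounded amount of feedback recovers almost all of the remaining gap.

**Theorem 2 (Few polls suffice).** Let $1/\varepsilon\ge32$ be an integer, and let $\pi$ be any policy with $J(\pi)<\infty$. There is a randomized policy $\pi'$ that has delay $\varepsilon^3\,\mathbb E[T(\pi)]$, uses at most $2\varepsilon^{-4}$ polls, and satisfies
$$\mathbb E[T(\pi')]\le(1+O(\varepsilon))\,\mathbb E[T(\pi)],\qquad \mathbb E[C(\pi')]\le(1+O(\varepsilon))\,\mathbb E[C(\pi)].$$

Thus the entire trade-off between the two metrics is preserved, for any number of tasks and any distributions in the model.

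**Remark 1.** Simply postponing each decision of $\pi$ does not work, because the lags add up along chains of reactions. Stretching time by $1+\varepsilon$ absorbs the lag for copies that run long. For copies that finish quickly, we feed $\pi$ fictitious outcomes, which the scheduler knows in advance. The real tasks must then catch up with their fictitious completions, and there may be arbitrarily many of them. Lemma 5 shows that the total effort this requires is bounded.

The number of polls must grow polynomially in $1/\varepsilon$.

**Theorem 3 (Polls are needed).** For every $k\ge0$ there is a two-task instance on which every policy with $k$ polls has
$$J\ge\Big(1+\frac1{44(k+1)}\Big)J^* .$$

## 5 Computing a near-optimal policy

Suppose the prices and probabilities are rational. Let $p_{\min}$ be the smallest nonzero probability in any $P_i$, and let $N$ be the input length in bits plus $1/p_{\min}$. If each $P_i$ is the empirical distribution of a list of logged execution times, then $N$ is linear in the input length.

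**Theorem 4 (Approximation scheme).** For every $\varepsilon\in(0,1/2)$, one can compute a deterministic policy with $O(\varepsilon^{-4})$ polls and $J\le(1+\varepsilon)J^*$ in time
$$f(\varepsilon)\,N^{O(\varepsilon^{-5}\log(1/\varepsilon))}.$$
The decision at each poll is computed within the same bound. The function $f$ is at most a tower of exponentials of height $O(\varepsilon^{-4})$.

The algorithm, analyzed in Section 7, has four steps.

1. Guess $J^*$ within a factor 2, and place equally spaced polls.
2. For each task, build a menu of polynomially many launch patterns for the interval between two polls.
3. Working backward, approximate the optimal cost-to-go by a function of a constant number of sums over the tasks.
4. At each poll, use this approximation to choose one pattern for each unfinished task.

**Remark 2.** Because of the size of $f$, Theorem 4 is a statement about complexity and not a practical algorithm. Theorems 1 and 2 involve no such constants.

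## 6 Proofs for limited feedback

### 6.1 Preliminaries

We use four elementary facts.

**(F1) Induced plans.** Let $\omega_i$ consist of the random seed of $\pi$ and the execution times of all tasks other than $i$. The *$i$-run* is the run of $\pi$ in which task $i$ never finishes, stopped once this has probability zero. Its launches of task $i$ form the *induced plan* $\rho_i$.

This plan is a function of $\omega_i$, so it is independent of the execution times of task $i$. The true run agrees with the $i$-run until $T_i$. Hence $T_i$ and $C_i$ are those produced by $\rho_i$. The same holds conditionally on any history. This is the argument of [1, Theorem 1].

**(F2) Unions.** A task may follow several plans at once, with separate copies for each. Adding a plan never increases the completion time or the running time of any other copy.

**(F3) Finished tasks.** Once the scheduler learns that a task is complete, it can draw the task's unobserved execution times from their conditional law. The true unobserved values affect nothing. We may therefore assume that it then knows all execution times of that task.

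**(F4) Integer times.** Every policy has the same $\mathbb E[T]$ and $\mathbb E[C]$ as one that launches only at integer times.

To see this, draw $U$ uniformly from $[0,1)$ and move each launch from $t$ to $r(t)=\lfloor t+U\rfloor$. The map $r$ is monotone and commutes with adding integers, so each completion time $t$ also moves to $r(t)$. A decision is therefore never needed before the completions on which it depends. Finally, $\mathbb E_U[r(t)]=t$.

### 6.2 Proof of Theorem 1

Let $\pi$ launch at integer times. Let $\mathcal F_t$ contain its seed and its history up to time $t$, including the launches at $t$. The *state* $u_i(t)$ of task $i$ consists of $t$ and either its completion time or, if it is unfinished, its launch times before $t$. Given $\mathcal F_t$, the states $u_i(t+1)$ are independent.

Fix a deadline $\ell>0$ and a penalty $\Lambda>0$. For an unfinished state $u$, consider all continuations by plans with integer times. Let "cost" mean the conditional expectation of $w_i$ times the remaining machine time. Define
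$$g_i(u)=\min\,\mathrm{cost},\qquad g_i(u)+\Lambda v_i^\ell(u)=\min\big\{\mathrm{cost}+\Lambda\,\mathbb P[T_i>\ell\mid u]\big\}.$$
The minima are attained, since prices are positive and execution times are bounded.

We call $v_i^\ell(u)\in[0,1]$ the *urgency* of the task. A continuation attaining the second minimum has cost at most $g_i+\Lambda v_i^\ell$, and misses the deadline with probability at most $v_i^\ell$. For finished states put $g_i=0$ and $v_i^\ell=\mathbb I\{T_i>\ell\}$. We abbreviate $g_i(u_i(t))$ to $g_i(t)$, and $v_i^\ell(u_i(t))$ to $v_i^\ell(t)$.

Let $c_i(t)$ be the cost that $\pi$ pays for task $i$ during $(t,t+1)$, and define the *excess*
$$\xi_i(t)=c_i(t)+\mathbb E[g_i(t+1)\mid\mathcal F_t]-g_i(t).$$
Following $\pi$ for one step and then acting optimally is a valid continuation. Applying this to each of the two minima gives
$$\xi_i(t)\ge0,\qquad v_i^\ell(t)\le\mathbb E[v_i^\ell(t+1)\mid\mathcal F_t]+\xi_i(t)/\Lambda. \tag{1}$$

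By (F1), $g_i(t)$ is at most the conditional expectation of what $\pi$ spends on task $i$ after time $t$. Put $\Delta=\sum_{i,t}\xi_i(t)$ and $g=\sum_ig_i(0)$. Telescoping gives
$$\mathbb E[\Delta]\le\mathbb E[C]-g. \tag{2}$$

*Proof of Theorem 1.* Take $\ell=\Lambda=\theta$ and drop the superscript. By independence and (1),
$$\mathbb E\Big[\prod_i(1-v_i(t+1))\,\Big|\,\mathcal F_t\Big]\le\prod_i\min\Big\{1,\,1-v_i(t)+\frac{\xi_i(t)}\theta\Big\}\le\prod_i(1-v_i(t))+\sum_i\frac{\xi_i(t)}\theta .$$
At time $\lfloor\theta\rfloor$ the product equals 1 whenever $T\le\theta$. Write $v_i=v_i(0)$ and $x=(J(\pi)-g)/\theta\le1/2$. Markov's inequality and (2) give
$$\prod_i(1-v_i)\ge\mathbb P[T\le\theta]-\mathbb E[\Delta]/\theta\ge1-x .$$
It follows that $1-v_i\ge1-x$ for each $i$, and that $\sum_iv_i/(1-v_i)\le x/(1-x)$.

Take the plan that attains $v_i$, with cost $c_i$ and miss probability $f_i\le v_i$. Let task $i$ follow the union of its shifts by $0,\theta,2\theta,\dots$. Then $\mathbb P[T_i>j\theta]\le f_i^j$, and by (F2),
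$$\mathbb E\big[|T_i-\theta|^++w_iC_i\big]\le\frac{\theta f_i+c_i}{1-f_i}\le\frac{\theta v_i+g_i(0)}{1-v_i}.$$
The sum over $i$ is at most $(\theta x+g)/(1-x)=J(\pi)/(1-x)\le\theta$. Finally, $T\le\theta+\sum_i|T_i-\theta|^+$. ∎

Each of these plans launches a copy before time $\theta$, because $f_i<1$.

### 6.3 Total urgency is bounded

The next lemma says that a policy that meets a deadline is unlikely to have passed through much total urgency. This holds even if each task is examined at its own adaptively chosen time.

**Lemma 5.** Let $\mu_i(t)\ge0$ be $\mathcal F_t$-measurable, with $\sum_t\mu_i(t)\le1$ for each $i$. Put
$$A^\ell(t)=\sum_i\sum_{s\le t}\mu_i(s)\,v_i^\ell(s).$$
Then for every $R>0$,
$$\mathbb P\big[\,T\le\ell,\ \Delta\le\Lambda,\ A^\ell(\infty)>R\,\big]\le2e/R .$$

*Proof.* Let
$$Y_i(t)=\sum_{s<t}\mu_i(s)\big(v_i^\ell(s)-v_i^\ell(t)\big)\in[-1,1].$$
Its increment is
$$Y_i(t+1)-Y_i(t)=\big(v_i^\ell(t)-v_i^\ell(t+1)\big)\sum_{s\le t}\mu_i(s).$$
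By (1), the conditional mean of the increment is at most $\xi_i(t)/\Lambda$. Since $1+Y_i(t)/2\ge1/2$,
$$\mathbb E\big[1+Y_i(t+1)/2\mid\mathcal F_t\big]\le\big(1+Y_i(t)/2\big)\,e^{\xi_i(t)/\Lambda}.$$
The increments are conditionally independent across tasks. Hence
$$Z_t=\exp\Big(-\frac1\Lambda\sum_i\sum_{s<t}\xi_i(s)\Big)\prod_i\big(1+Y_i(t)/2\big)$$
is a nonnegative supermartingale with $Z_0=1$.

If $T\le\ell$, all urgencies vanish from time $\lfloor\ell\rfloor$ on. The numbers $Y_i(\lfloor\ell\rfloor)$ are then nonnegative and sum to $A^\ell(\infty)$. So $Z_{\lfloor\ell\rfloor}>R/(2e)$ on the event in the statement, and Markov's inequality applies. ∎

### 6.4 Proof of Theorem 2

We prove an additive form, which is also what Section 7 needs. For $H>0$ let
$$T^{[H]}=\min\{T,H\}+\sum_i|T_i-H|^+ .$$
This quantity is at least $T$, is nondecreasing in each $T_i$, and is nonincreasing in $H$.

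**Lemma 6.** Let $1/\varepsilon\ge32$ be an integer, let $J(\pi)\le\bar J$, and put $H_0=2\bar J/\varepsilon$. There is a policy $\pi'$ with delay $\varepsilon^3\bar J$ such that
$$\mathbb E[T^{[H_0]}(\pi')]\le\mathbb E[T(\pi)]+O(\varepsilon)\bar J,\qquad\mathbb E[C(\pi')]\le\mathbb E[C(\pi)]+O(\varepsilon)\bar J .$$
It launches a copy of every task before time $H_0$, and it ignores completions after $H_0$.

Such a policy can be run with polls at the multiples of $\varepsilon^3\bar J$ up to $H_0$, of which there are $2\varepsilon^{-4}$. To obtain Theorem 2, multiply all prices by a common factor so that $\mathbb E[C(\pi)]=\mathbb E[T(\pi)]$, and take $\bar J=2\,\mathbb E[T(\pi)]$.

*Proof of Lemma 6.* By (F4), assume that $\pi$ launches at integer times. Set
$$a=\varepsilon^2\bar J,\quad b=\varepsilon\bar J,\quad\Theta=\bar J/\varepsilon,\quad\Lambda=\bar J/\varepsilon^2,\quad R=\varepsilon^{-4},\quad\kappa=e^{-1/\varepsilon}\le\varepsilon^9 .$$
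The *deadlines* are $b,2b,\dots,\Theta$, and there are $\varepsilon^{-2}$ of them. Steps 1 to 4 construct and analyze an intermediate schedule. Step 5 stretches it to create the delay.

**Step 1: the simulated run.** Call an execution time *short* if it is at most $a$. Let $p_i$ be the probability of a short time for task $i$, and let $M_i=\lceil1/p_i\rceil$. The scheduler privately draws a geometric index $K_i'\ge1$ with success probability $p_i$, and sets $K_i=\min\{K_i',M_i\}$. If $p_i=0$, then $K_i=\infty$.

Let $X_{i,k}$ be the real execution times of the base plan defined in Step 2. Define simulated execution times $\tilde X_{i,k}$ as follows.

- For $k<K_i$, let $\tilde X_{i,k}=X_{i,k}$ if $X_{i,k}>a$. Otherwise draw $\tilde X_{i,k}$ privately from $P_i$ conditioned on exceeding $a$.
- For $k\ge K_i$, draw the $\tilde X_{i,k}$ privately, as terms of an i.i.d. sequence conditioned on its first short term having index $K_i'$.

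The $\tilde X_{i,k}$ are independent with laws $P_i$. For $k<K_i$ we have $X_{i,k}\le\tilde X_{i,k}$ and $\tilde X_{i,k}>a$.

Run $\pi$ on the times $\tilde X$. Tildes mark the completion times and costs of this simulated run. The objects $\omega_i$, $\rho_i$, $u_i$ and $\Delta$ also refer to it. For each $i$, the three objects $\omega_i$, $K_i$ and $(X_{i,k})_k$ are independent.

Write $\rho_i=(t_{i,k})_k$, and put
$$\tau_i=t_{i,K_i},\qquad\sigma_i=\min\{\tau_i,\Theta\},$$
where $\tau_i=\infty$ if there is no such launch. Define $A^\ell$ as in Lemma 5, with weights
$$\mu_i(s)=\sum_k\mathbb P[K_i=k]\;\mathbb I\{\text{the simulated run launches copy }k\text{ of task }i\text{ at time }s\}.$$
These weights use only the law of $K_i$, so they are adapted to the history seen by $\pi$.

**Step 2: the real schedule.** Task $i$ follows the union of four kinds of plans. The last three use fresh copies.

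- *Base plan.* Follow $\rho_i$ up to and including time $\sigma_i$. Then redraw $\omega_i$ conditionally on the history of the $i$-run up to $\sigma_i$, and follow the new induced plan.
- *Closing plan.* If $\tau_i<\Theta$, launch a batch of $M_i$ copies at each time $\tau_i+b+ja$, for $j=0,1,\dots$.
- *Insurance plans.* Call task $i$ *insured* for a deadline $\ell$ if $\tau_i<\ell$ and $A^\ell(\tau_i)\le R$ in the $i$-run. For each such $\ell$, follow the continuation attaining $v_i^\ell$ at the state $u_i(\tau_i)$ of the $i$-run, postponed by $2b$.
- *Fallback plan.* Follow the plan of Theorem 1 with $\theta=2\bar J$, postponed by $\Theta_1=\Theta+2b$.

Suppose $\tilde T_i\le\sigma_i$. The copy that finishes the simulated task was launched before $\tau_i$, so its index is below $K_i$. The base plan launches the same copy at the same time. Hence
$$\tilde T_i\le\sigma_i\quad\Longrightarrow\quad T_i\le\tilde T_i. \tag{3}$$
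In that case no later launch is needed. Otherwise the $i$-run and the simulated run agree up to $\sigma_i$. So all real launches up to time $t$ can be scheduled from private randomness and the simulated run up to $\min\{t,\Theta\}$.

**Step 3: cost.** We bound the base, closing and insurance plans in turn, using (F2).

*Base plans.* Given $K_i$, the time $\sigma_i$ is a stopping time of the $i$-run. Redrawing the future at a stopping time preserves the law. The base plan therefore has the law of $\rho_i$, and is independent of $K_i$ and $(X_{i,k})_k$. By (F1), the base plans cost at most $\mathbb E[C(\pi)]$ in expectation.

*Closing plans.* Let $q_k=\mathbb P[\tilde T_i>t_{i,k}+b]$. The sequence $q_k$ is nonincreasing, and $b\sum_kq_k\le\mathbb E[\tilde C_i]$.

The closing plan starts only if the base plan is unfinished at time $b$ after its $K_i$-th launch. We have $\mathbb P[K_i=k]\le p_i\le2/M_i$ for $k<M_i$, and $q_{M_i}\le\sum_kq_k/M_i$. So the closing plan starts with probability at most
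$$\sum_k\mathbb P[K_i=k]\,q_k\le\frac3{M_i}\sum_kq_k\le\frac{3\,\mathbb E[\tilde C_i]}{M_ib}.$$

Each batch contains a short copy with probability at least $1-e^{-1}$. Once started, the plan therefore uses expected machine time at most $M_ia\sum_{j\ge0}(j+1)e^{-j}\le3M_ia$. Since $a/b=\varepsilon$, all closing plans together cost at most $9\varepsilon\,\mathbb E[C(\pi)]$.

*Insurance plans.* Condition on $\omega_i$ and $K_i$, and suppose task $i$ is insured for $\ell$. This fixes the state $u=u_i(\tau_i)$ of the $i$-run. Let $S(u)$ be the probability that no copy launched before $\tau_i$ finishes by $\tau_i$.

Let $T^u$ be the completion time that the base copies launched before $\tau_i$ and the insurance plan would produce without the postponement. Then $T_i\le T^u+2b$, and an insurance copy with original launch time $t$ runs for at most $|T^u-t|^+$.

Moreover, the task survives to time $\tau_i+2b$ only if the first $1/\varepsilon$ closing batches contain no short copy. This event is independent of $T^u$ and has probability at most $\kappa$. Consequently,
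$$\mathbb E[\text{cost of this insurance plan}]\le\kappa S(u)\big(g_i(u)+\Lambda v_i^\ell(u)\big),\qquad\mathbb P[T_i>\ell+2b]\le\kappa S(u)\,v_i^\ell(u). \tag{4}$$

We now remove the conditioning. Given $\omega_i$ alone, the simulated run launches copy $k$ with probability $S$ evaluated at the state of the $i$-run at time $t_{i,k}$. Also, $K_i$ is independent of $\omega_i$. Hence for every function $\varphi\ge0$,
$$\mathbb E\big[S(u)\varphi(u)\,\mathbb I\{i\text{ is insured for }\ell\}\big]=\mathbb E\sum_{s<\ell}\mu_i(s)\,\varphi(u_i(s))\,\mathbb I\{A^\ell(s)\le R\}.$$

For $\varphi=v_i^\ell$, the sum of the right side over $i$ is at most $R$, by the definition of $A^\ell$. For $\varphi=g_i$, it is at most $\mathbb E[C(\pi)]$, because $g_i(s)\le\mathbb E[w_i\tilde C_i\mid\mathcal F_s]$ and $\sum_s\mu_i(s)\le1$.

Summing (4) over tasks and deadlines, the insurance plans cost at most
$$\varepsilon^{-2}\kappa(\bar J+\Lambda R)\le2\varepsilon\bar J .$$
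Likewise, the probability that some task insured for some $\ell$ has $T_i>\ell+2b$ is at most $\varepsilon^{-2}\kappa R\le\varepsilon^3$.

**Step 4: completion time.** Call an outcome *bad* if one of the following occurs:

- $\Delta>\Lambda$;
- the event of Lemma 5 occurs for some deadline;
- some task insured for some $\ell$ has $T_i>\ell+2b$.

By (2), Lemma 5 and Step 3, bad outcomes have probability at most $\varepsilon^2+2e\varepsilon^2+\varepsilon^3\le7\varepsilon^2$.

Suppose the outcome is not bad and $\tilde T\le\Theta$. Let $\ell$ be the first deadline with $\ell\ge\tilde T$, so that $A^\ell(\infty)\le R$. If $\tilde T_i\le\tau_i$, then $T_i\le\ell$ by (3). Otherwise $\tau_i<\ell$, so task $i$ is insured for $\ell$, and $T_i\le\ell+2b$. Thus $T\le\min\{\tilde T+3b,\Theta_1\}$.

If instead $\tilde T>\Theta$, then $\min\{T,\Theta_1\}\le\tilde T+2b$ trivially. Combining the cases,
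$$\mathbb E[\min\{T,\Theta_1\}]\le\mathbb E[\tilde T]+3b+7\varepsilon^2\Theta_1,\qquad\mathbb P[T>\Theta_1]\le\varepsilon+7\varepsilon^2\le2\varepsilon .$$

The fallback copies are independent of the event $T>\Theta_1$ and run only on that event. By Theorem 1, they cost at most $2\varepsilon\theta$, and
$$\mathbb E[T^{[\Theta_1+\theta]}]\le\mathbb E[\min\{T,\Theta_1\}]+2\varepsilon\cdot2\theta\le\mathbb E[T(\pi)]+O(\varepsilon)\bar J .$$

**Step 5: stretching.** Let $\pi'$ multiply every launch time of this schedule by $1+\varepsilon$. Each completion time grows by a factor of at most $1+\varepsilon$, and hence so does the running time of each copy. Since $(1+\varepsilon)(\Theta_1+\theta)\le H_0$, the two bounds of the lemma follow. The fallback plan ensures that every task has a launch before $H_0$.

It remains to check the delay. The launches at real time $(1+\varepsilon)t$ need the simulated run up to $\min\{t,\Theta\}$, so let $t\le\Theta$. Real execution times enter the simulated run only through copies with $k<K_i$, and these have $\tilde X_{i,k}>a$.

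Such a copy, launched at simulated time $s$, can finish by $t$ only if $t-s>a$. To simulate it, we need to know whether $X_{i,k}\le t-s$, and its value if so. At real time $(1+\varepsilon)t-\varepsilon a$, the real copy has age
$$(1+\varepsilon)(t-s)-\varepsilon a\ge t-s,$$
unless its task is already complete, in which case (F3) applies. Either way the information is available. So $\pi'$ has delay $\varepsilon a=\varepsilon^3\bar J$, and it uses no completion after $(1+\varepsilon)\Theta\le H_0$. ∎

### 6.5 Proof of Theorem 3

Fix $k$, and let $\gamma\to0$ with $1/\gamma$ an integer. Task A has price 1, and its execution time is uniform on $\{2+\gamma,2+2\gamma,\dots,3\}$. A copy of task B takes time $\alpha=\gamma^4$ with probability $p=\gamma^5$, and time 3 otherwise.

**Bursts.** A *burst* is a plan for B, evaluated as if slow copies never finished. Let $c_0$ be the infimum of its expected machine time.

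We have $c_0\ge\alpha/p$, since the probability that a given copy wins is at most $p$ times the probability that it runs for time $\alpha$. We have $c_0\le3\alpha/p$, by launching $1/p$ copies every $\alpha$ time units, as in the closing plan. Give B the price $w=1/(2c_0)=\Theta(\gamma)$, so that the infimum cost of a burst is $1/2$.

Take a burst of cost at most $1/2+\gamma$. Move its first $\gamma/p$ launches to the time of the last of them, and shift that time to 0. These copies are all slow with probability at least $1-\gamma$, so the new burst costs $1/2+O(\gamma)$. It runs at least $\gamma/p$ copies throughout, so its expected duration is $O(p/(w\gamma))=O(\gamma^3)$. Call it the *fast burst*.

**Upper bound.** Launch one copy of each task at time 0. Start the fast burst when A finishes, if that happens by time $5/2$. This gives $J^*\le43/8+O(\gamma)$.

**Lower bound.** Consider any plan for B, with cost $c$ and completion time distribution function $F$. We claim that
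$$c\ge F(3-\gamma)/2-O(\gamma). \tag{5}$$

No slow copy finishes before time 3. At some time $s\in[3-\gamma,3)$, the plan's expected spending rate is at most $c/\gamma$. Replace all launches after $s$ by the fast burst. The result is a burst of cost at most
$$c+(1-F(s))\big(1/2+O(\gamma)\big)+O(\gamma^2)\,c .$$
This must be at least $1/2$, which proves (5).

Now take a policy with $k$ polls, and let $x$ be the execution time of the first copy of A. On every outcome,
$$T+C_A\ge\max\{x,T_B\}+x .$$
This is clear if the first copy wins. Otherwise two copies each run for at least 2 time units, so $C_A\ge x+1$, while $T\ge\max\{x,T_B\}-1$.

Condition on the seed and on the other execution times of A. Given $x$, let $F_x(t)=\mathbb P[T_B\le\min\{t,3-\gamma\}]$. By (F1) and (5), the conditional value of $J$ is at least $11/2-\mathbb E[\Gamma(x)]-O(\gamma)$, where
$$\Gamma(x)=\int_x^3F_x(t)\,dt-\tfrac12F_x(3).$$

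Put $q=F_3(5/2)$. If $x>5/2$, the launches up to time $5/2$ are the same as for $x=3$. Hence $F_x(3)\ge q$, and
$$\Gamma(x)\le-(x-5/2)\,q .$$

If $x\le5/2$, let $x'$ be the first poll at or after $x$, or $5/2$ if that is smaller. The launches before $x'$ are the same as for $x=3$. Hence $F_x\le q$ up to $x'$, and
$$\Gamma(x)\le(x'-x)q+(5/2-x')=(5/2-x)-(1-q)(x'-x).$$

The polls cut $[2,5/2]$ into at most $k+1$ intervals. By convexity, $\int_2^{5/2}(x'-x)\,dx\ge1/(8(k+1))$. Therefore
$$\mathbb E[\Gamma(x)]\le\frac18-\frac{1-q}{8(k+1)}-\frac q8+o(1)\le\frac18-\frac1{8(k+1)}+o(1),$$
uniformly over policies. Thus $J\ge43/8+1/(8(k+1))-o(1)$, and a small enough $\gamma$ gives the theorem. ∎

## 7 Proofs for the approximation scheme

We reduce the problem to one with a constant number of stages, and then apply the following auxiliary lemma. It is proved in Section 7.2.

**Lemma 7.** Consider $n$ independent finite controlled Markov chains that run for $L$ stages. At each stage a controller sees all states and picks an action for each chain, paying a nonnegative cost for each. The final state of chain $i$ carries a vector $\psi_i\in[0,1]^d$. At the end the controller also pays the average of the coordinates of $1\wedge\sum_i\psi_i$.

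For $\eta\in(0,1)$, one can estimate the optimal expected total within $\eta$, and compute the actions of a deterministic policy that is within $\eta$ of optimal. The time needed is polynomial in the description of the individual chains, multiplied by a tower of height $O(L)$ in $d+1/\eta$.

### 7.1 Proof of Theorem 4

It suffices to achieve $(1+O(\varepsilon))J^*$ when $1/\varepsilon\ge32$ is an integer. Let $\alpha_{\max}$ be the largest execution time. Since $1\le J^*\le\alpha_{\max}(1+\sum_iw_i)$, we can try all powers of two $\bar J$ up to twice this bound. We analyze the one with $J^*<\bar J\le2J^*$. Put
$$\delta=\varepsilon^3\bar J,\qquad L=2\varepsilon^{-4}+1,\qquad H=L\delta .$$

**Step 1: a reference policy.** Apply Lemma 6 to a policy with $J\le\min\{\bar J,(1+\varepsilon)J^*\}$. We modify the resulting policy twice.

First, launch only the first $m$ copies of each task, and simulate the others privately. This changes $T_i$ only if none of the first $m$ copies takes the smallest value of $P_i$. That event has probability at most $e^{-mp_{\min}}$. Even then, $T_i$ grows by at most $\alpha_{\max}$, and $C_i\le m\alpha_{\max}$. So $\mathbb E[T^{[H_0]}+C]$ grows by at most
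$$\sum_i(2+w_im)\,\alpha_{\max}\,e^{-mp_{\min}},$$
which is at most $\varepsilon$ for some $m=(N/\varepsilon)^{O(1)}$.

Second, postpone the whole policy by a fixed offset in $[0,\delta)$. Let $W(t)$ be the total price of the copies launched before $t$ whose tasks are unfinished at $t$. Averaging over the offset shows that for some offset,
$$\delta\sum_{r=1}^L\mathbb E[W(r\delta)]\le\mathbb E[C]. \tag{6}$$

Call the resulting policy $\pi_1$. It can be run with polls at $\delta,2\delta,\dots,L\delta$, and it satisfies $\mathbb E[T^{[H]}+C]\le(1+O(\varepsilon))J^*$.

Divide time into slots $r=0,\dots,L$. For $r<L$, slot $r$ is $[r\delta,(r+1)\delta)$ and has length $\delta_r=\delta$. Slot $L$ starts at $H$ and has length $\delta_L=\alpha_{\max}$. Under $\pi_1$, every task is complete by the end of slot $L$.

We *charge* an unfinished task at rate $w_i$ per running copy, plus rate 1 from the start of slot $L$ on. The total charge under $\pi_1$ is then $C+\sum_i|T_i-H|^+$.

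**Step 2: the menu.** Let $0=\nu_0<\nu_1<\dots<\nu_G$ consist of 0 and the distinct values of $\lfloor(1+\varepsilon)^j\rfloor$, up to the first that is at least $m$. Then $G=O(\varepsilon^{-1}\log m)$. Every integer in $[0,m]$ rounds up to one of these *levels* within a factor $1+\varepsilon$.

An *instruction* is a triple $(B,x,y)$ of the following form.

- The vectors $x,y\in\mathbb Z_{\ge0}^{G+1}$ each have sum at most $(G+1)(1+1/\varepsilon)$.
- The budget is $B=2^z\varepsilon/(n(L+1))$ for an integer $z\ge0$. We allow values up to the first that exceeds $(2w_im+1)\max\{\delta,\alpha_{\max}\}$.

There are $(N/\varepsilon)^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ instructions.

Instructions are executed in stretched slots, of lengths $(1+\varepsilon)\delta_r$. For each $j$ with $x_j>0$, in increasing order, raise the number of copies to $\nu_j$ if it is lower. Then *hold*, launching nothing, for as long as possible subject to
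$$\text{duration}\le\frac{x_j\varepsilon\delta_r}{G+1},\qquad\text{expected charge}\le\frac{y_j\varepsilon B}{G+1}.$$
Here the expected charge is the integral, over the hold, of the charge rate times $\hat S(t)$. The function $\hat S(t)$ is the unconditional probability that no copy launched so far finishes by $t$. The holds fit in the stretched slot. After the last one, wait for the slot to end.

The launch times are determined by the instructions issued so far. They solve a triangular linear system whose coefficients have polynomial bit length, so they can be computed exactly.

**Step 3: the menu loses little.** Fix an induced plan of $\pi_1$, with survival function $S$. In slot $r$, let $d_j$ be the length of the interval on which its number of copies rounds up to $\nu_j$. Let $c_j$ be the expected charge on that interval, computed with $\nu_j$ copies and survival function $S$. Then $\sum_jc_j$ is at most $1+\varepsilon$ times the plan's expected charge in the slot.

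Choose the least allowed $B\ge\sum_jc_j$, and set
$$x_j=\Big\lceil\frac{d_j(G+1)}{\varepsilon\delta_r}\Big\rceil,\qquad y_j=\Big\lceil\frac{c_j(G+1)}{\varepsilon B}\Big\rceil .$$
This is a valid instruction, and it depends only on the plan up to the end of slot $r$.

We claim that each hold lasts at least $d_j$. Suppose this is true of all earlier holds. Let the current hold start at $\hat s$, and let the corresponding original interval start at $s$. At time $\hat s$ the new plan has $\nu_j$ copies, and each is at least as old as its original counterpart is at time $s$. Hence $\hat S(\hat s+z)\le S(s+z)$ for $0\le z\le d_j$. A hold of length $d_j$ therefore satisfies both constraints, which proves the claim.

In particular, at each poll every copy is at least as old as its counterpart at the corresponding poll of $\pi_1$. A task that is complete at a poll of $\pi_1$ is thus complete at the corresponding new poll. By (F3), the new scheduler can keep simulating $\pi_1$ and issue these instructions.

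The expected charge of the holds in one slot is at most
$$\sum_jc_j+\varepsilon B\le(1+2\varepsilon)\sum_jc_j+\frac{\varepsilon^2}{n(L+1)}.$$
The final wait lasts at most $\varepsilon\delta_r$. During it, $\hat S$ is at most the value of $S$ at the end of the original slot, which is 0 for $r=L$. By (6), all the waits together add at most $2\varepsilon\,\mathbb E[C(\pi_1)]$. So the total expected charge is at most $1+O(\varepsilon)$ times that of $\pi_1$, plus $\varepsilon^2$.

**Step 4: the staged problem.** Treat each task as a controlled chain with stages $0,\dots,L$. Its state is either the list of instructions issued so far, or the first poll at which it was seen complete. Its actions are the instructions, and their costs are the conditional expected charges in the slot.

At stage $L$, allow only instructions after which at least one copy has been launched. The cost at that stage counts the charge until completion. The chains are independent, and each has $f_1(\varepsilon)N^{O(\varepsilon^{-5}\log(1/\varepsilon))}$ states, where $f_1$ is an elementary function.

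For $0\le r<L$, let $\psi_{i,r}=1$ if task $i$ is unfinished at the start of slot $r$, and $\psi_{i,r}=0$ otherwise. The objective is the expectation of
$$\text{total charge}+(1+\varepsilon)\delta\sum_{r=0}^{L-1}\min\Big\{1,\sum_i\psi_{i,r}\Big\}.$$
For every policy that uses the menu, this objective is at least $J$.

For the policy of Step 3, the second term is at most $(1+\varepsilon)(\min\{T(\pi_1),H\}+\delta)$. That policy's additional information concerns only finished tasks and private randomness, which do not affect future transitions. So the optimum of the staged problem is at most $(1+O(\varepsilon))J^*$.

Divide the objective by $(1+\varepsilon)H$ and apply Lemma 7 with $\eta=\varepsilon^2$. The error is $O(\varepsilon^2H)=O(\varepsilon\bar J)$. For each guess $\bar J$, the estimate plus twice its error bound is an upper bound on the cost $J$ of the computed policy. Return the policy for which this upper bound is smallest. ∎

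### 7.2 Proof of Lemma 7

A *summary of size $D$* is a function of the form
$$U(s_1,\dots,s_n)=\Phi\Big(1\wedge\sum_i\psi_i(s_i)\Big),$$
where $\psi_i(s_i)\in[0,1]^D$ and $\Phi$ is $D$-Lipschitz in the maximum norm. After rescaling, any Lipschitz function of finitely many capped sums of nonnegative terms is a summary. So is the sum of two summaries.

We show that summaries are approximately preserved by the two operations of dynamic programming. Below, *bounded* means bounded by a fixed elementary function of $D$ and $1/\eta$, independently of $n$ and the chains.

**Lemma 8 (Expectation).** Let $U$ be a summary of size $D$, and let $s'$ be the next state. Then $\mathbb E[U(s')\mid s,a]$ is within $\eta$ of a summary of bounded size in the pairs $(s_i,a_i)$.

*Proof.* The function $y\mapsto\Phi(1\wedge(-\ln y))$ is $eD$-Lipschitz on $[0,1]^D$. Approximate it within $\eta/2$ by a Bernstein polynomial of bounded degree. Substituting $y=\exp(-\sum_i\psi_i)$ gives an approximation of $U$ of the form
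$$\sum_k\beta_k\prod_ie^{-k\cdot\psi_i},$$
where $k$ ranges over a bounded set of nonnegative integer vectors. The nonconstant coefficients are bounded.

By independence, the conditional expectation of this expression is $\sum_k\beta_k\exp(-\sum_i\chi_{i,k})$, where
$$\chi_{i,k}=-\ln\mathbb E\big[e^{-k\cdot\psi_i(s_i')}\mid s_i,a_i\big]\ge0 .$$
Capping each sum $\sum_i\chi_{i,k}$ at a large enough bounded value changes the result by at most $\eta/2$. ∎

**Lemma 9 (Minimization).** Let $Q(s,a)=\Phi(1\wedge\sum_i\chi_i(s_i,a_i))$ be a summary of size $D$. Then $\min_aQ(s,a)$ is within $\eta$ of a summary of bounded size in $s$. For each $s$, an action vector within $\eta$ of the minimum can be found in polynomial time multiplied by a bounded factor.

*Proof.* Let $\mathcal P_i=\{\chi_i(s_i,a_i):a_i\text{ is available}\}$. A *selection* picks $x_i\in\mathcal P_i$ for each $i$, and its *outcome* is $1\wedge\sum_ix_i$. Fix $\gamma\le\eta/(19D)$ with $1/\gamma$ an integer.

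We construct a bounded list of *certificates* that depends only on $D$ and $\gamma$. Each has a point $z\in[0,1]^D$ and a bounded number of tests. Each test compares a sum $\sum_i\varphi(\mathcal P_i)$, where $\varphi\ge0$, with a bounded constant. The list has two properties, with distances in the maximum norm.

- **(C)** Every outcome is within $3\gamma$ of the point of some certificate that passes all its tests.
- **(S)** If no test of a certificate fails by more than $\gamma$, we can find a selection whose outcome is within $16\gamma$ of its point.

These properties imply the lemma. Give each certificate the score
$$\Phi(z)+\frac D\gamma\cdot(\text{largest amount by which one of its tests fails}).$$
The values of $\Phi$ differ by at most $D$, and some certificate passes all its tests. So a certificate of least score fails no test by more than $\gamma$. By (C) and (S), the least score is within $16D\gamma$ of $\min_aQ$, and the corresponding selection is within $19D\gamma$ of optimal. The least score is a Lipschitz function of the tested sums. It is unchanged if these sums are capped at a value exceeding every test constant by 1. Hence it is a summary.

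*The certificates.* From here on, $\|\cdot\|$ is the $\ell_1$ norm and $R=2D$. For $I\subseteq[D]$, let $m_i\in\mathcal P_i$ minimize the sum of the coordinates in $I$, and let $m_{i,I}$ be its restriction to $I$. Put $k=D+|I|\le R$.

Let $\mathcal Q_i\subseteq[0,1]^k$ consist of $0$ and all vectors $(x',m_{i,I})$, where $x'$ is obtained from some $x\in\mathcal P_i$ by lowering coordinates outside $I$. Lowering them by zero is allowed.

A *scale* is a number $\beta=(\gamma/R)^j$ with $0\le j<R/\gamma$. Given a scale, put $h=\gamma\beta/R$, and cut $[0,1]^k$ into boxes of diameter at most $h$. The *pattern* of $i$ is the set of boxes that meet $\mathcal Q_i$.

A certificate consists of:

- a set $I$ and a scale $\beta$;
- a list of at most $R/\beta$ pairs, each a pattern and a box in that pattern;
- a vector $u\in(\gamma/k)\mathbb Z_{\ge0}^k$ with $\|u\|\le R$.

Let $t=(t',t'')$ be $u$ plus the centers of the listed boxes, where $t'$ holds the first $D$ coordinates. We require $t'_j\ge1-3\gamma$ for $j\notin I$, and we set $z=1\wedge t'$. The tests are as follows.

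1. Each pattern belongs to at least as many indices $i$ as the number of times it is listed.
2. For each $p\in[-1,1]^k\cap(\gamma/R)\mathbb Z^k$, we have $\sum_ih_i(p)\ge p\cdot u-\gamma$. Here $h_i(p)=\max\{p\cdot q:q\in\mathcal Q_i,\ \|q\|\le h\}\ge0$.
3. For each $j\in I$, we have $|\sum_im_{i,j}-t''_j|\le3\gamma$.

*Proof of (C).* Given a selection, let $I$ be the set of coordinates whose sum is below 1. Lower the other coordinates until each sums to exactly 1. This gives points $q_i\in\mathcal Q_i$ whose sum is the outcome followed by $\sum_im_{i,I}$. By the choice of $m_i$, we have $\sum_i\|q_i\|\le R$.

The $R/\gamma$ intervals $(h,\beta]$ are disjoint. So for some scale, the points with $h<\|q_i\|\le\beta$ have total norm at most $\gamma$. List the patterns and boxes of the points with $\|q_i\|>\beta$. Let $u$ be the sum of the points with $\|q_i\|\le h$, rounded down to the grid. Then
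$$\Big\|t-\sum_iq_i\Big\|\le\gamma+\gamma+(R/\beta)h=3\gamma,$$
and all tests pass.

*Proof of (S).* Test 1 compares integers, so it holds exactly. Assign distinct indices to the listed pairs, and for each choose a point of $\mathcal Q_i$ in the listed box.

Let $\mathcal Q_i'$ be the part of $\mathcal Q_i$ with norm at most $h$. By duality, the distance from $u$ to $\sum_i\operatorname{conv}\mathcal Q_i'$ is
$$\max_{p\in[-1,1]^k}\Big(p\cdot u-\sum_ih_i(p)\Big).$$
Rounding $p$ down to the grid does not increase any $h_i(p)$, because the points are nonnegative. It lowers $p\cdot u$ by at most $\gamma$. By test 2, the distance is therefore at most $3\gamma$.

Each $\mathcal Q_i'$ is a union of polynomially many polytopes, so linear programming finds a nearest point. The Shapley–Folkman lemma [15] states that a point in a sum of convex hulls in $\mathbb R^k$ has a representation in which all but at most $k$ summands lie in the original sets. A basic solution of the linear program gives such a representation.

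Replace the exceptional summands by 0, at an error of at most $kh\le\gamma$. For the assigned indices, use the points already chosen instead. Dropping their summands costs at most $(R/\beta)h=\gamma$, and using points in place of box centers costs at most another $\gamma$. We obtain $q_i\in\mathcal Q_i$ with
$$\Big\|\sum_iq_i-t\Big\|\le6\gamma .$$

If $q_i\ne0$, select a point $x_i$ that generates it. If $q_i=0$, select $m_i$. For $j\in I$, test 3 shows that the indices with $q_i=0$ contribute at most $4\gamma+6\gamma$ to coordinate $j$. Hence $\sum_ix_{i,j}$ is within $16\gamma$ of $t'_j$. For $j\notin I$, we have $\sum_ix_{i,j}\ge1-9\gamma$ and $z_j\ge1-3\gamma$. This proves (S). ∎

*Proof of Lemma 7.* Let $g_i(s)$ be the least expected remaining action cost of chain $i$ on its own. Replace each action cost $c$ by its excess
$$\xi_i=c+\mathbb E[g_i(s')]-g_i(s)\ge0 .$$
This changes the expected total of every policy by the same known constant.

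Every state now has an action of zero cost, so the optimal cost-to-go $V_r$ lies in $[0,1]$. Hence $V_r=\min_aQ_r$, where
$$Q_r(s,a)=\min\Big\{2,\sum_i\xi_i(s_i,a_i)\Big\}+\mathbb E[V_{r+1}(s')\mid s,a].$$
The terminal function $V_L$ is a summary, and so is the first term of $Q_r$.

Apply Lemmas 8 and 9 alternately, with accuracy $\eta'=\eta/(5L^2)$. This gives summaries within $2\eta'L$ of every $Q_r$ and $V_r$. The action supplied by Lemma 9 is then within $5\eta'L<1$ of minimizing $Q_r$. In particular, the cap at 2 is inactive for that action. Summing over the stages, the policy loses at most $\eta$.

Each stage increases the size by a fixed elementary function, which gives a tower of height $O(L)$. The vectors of each summary are computed separately for each chain. Rounding them to rationals within $\zeta/n$ changes a summary of size $D$ by at most $D\zeta$, which can be absorbed into $\eta'$. ∎

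## 8 Concluding remarks

In the model of [1], joint scheduling helps, but it needs very little feedback. One shared soft deadline is within a factor 4 of optimal. A number of polls that depends only on the accuracy recovers the entire trade-off between completion time and cost. This structure leads to an approximation scheme against all dynamic policies.

Several questions remain. The worst-case loss from separation lies between $45/44$ and 4, and the number of polls needed lies between orders $\varepsilon^{-1}$ and $\varepsilon^{-4}$. It would be useful to remove the tower and the dependence on $1/p_{\min}$ from Theorem 4. Finally, our proofs use unlimited machines and copies that are never killed early, and we do not know whether Theorem 2 holds without these assumptions.
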